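# Global Optimality and a Complexity Dichotomy for Convex Configurable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Configurable Markov Decision Process (Conf-MDP), the transition model is chosen together with the policy. Performance improvement bounds lead to locally optimal choices, while finding a globally optimal one is NP-hard in general. We determine for which convex parameter sets the global problem can be approximated efficiently. The answer depends on one quantity: the largest dimension $D$ of a cube of given side contained in a bounded affine image of the set. For fixed discount factor and accuracy, and $n$ state-action pairs, we solve the cooperative, zero-sum (non-rectangular robust) and Stackelberg problems in time $\exp(O(D\log^2 n))$, up to polynomial factors. Under the non-uniform Gap Exponential Time Hypothesis, every parameter set requires time $2^{\Omega(D)}$. This characterizes the sets that admit a quasi-polynomial approximation scheme. For norm balls, we solve the robust problem in time $2^{O(D)}$, which also characterizes polynomial schemes. The method extends to Lipschitz Conf-MDPs on continuous spaces, with no contraction condition.

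## 1 Introduction

*Configurable Markov Decision Processes* (Conf-MDPs; Metelli et al., 2018) describe sequential decision problems in which the environment is itself a decision variable. A *configurator* sets some parameters of the transition model, and an agent acts in the resulting Markov Decision Process (MDP). In the *cooperative* setting, the two share a reward function. In the *non-cooperative* setting, the configurator has its own reward and anticipates the agent's response (Ramponi et al., 2021). When the configurator is an adversary that responds to the agent, we obtain a *robust* MDP (Wiesemann et al., 2013).

If the transitions of each state-action pair can be configured independently, dynamic programming applies. The difficulty arises when the same parameters affect many states. Performance improvement bounds, such as the Wasserstein bounds of Metelli (2024) that are our starting point, certify that a small change is beneficial. However, algorithms built on such bounds can stop at a local optimum (Metelli et al., 2018, Section 5.1). Global optimization is NP-hard (Wiesemann et al., 2013; Silva et al., 2019), and the available global guarantee for general convex sets is exponential in the number of parameters (Li et al., 2023). This leaves a basic question open: *for which sets of configurations can a nearly optimal one be found efficiently?*

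In this paper, we answer this question for every convex parameter set $K$ on which the transition model depends affinely. We introduce the *cube dimension* of $K$ and prove two equivalences, for every fixed discount factor:

1. The cooperative, robust and Stackelberg problems over $K$ admit a quasi-polynomial-time approximation scheme if and only if the cube dimension is polylogarithmic in the number of parameters.
2. When $K$ is the ball of any norm, the robust problem, and the cooperative problem with a bounded number of actions, admit a randomized polynomial-time approximation scheme if and only if the cube dimension is at most logarithmic.

The algorithms are unconditional, while the converses assume the non-uniform Gap Exponential Time Hypothesis. In particular, ellipsoids of any dimension admit polynomial schemes. The exponents grow with the horizon and the inverse accuracy, so these results classify the problems and do not yet give practical methods.

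Section 3 defines convex Conf-MDPs and the cube dimension. Section 4 contains the main structural result: $K$ is covered by few explicit convex regions, on each of which the optimal value function is almost constant. Section 5 derives the algorithms, including one for Lipschitz Conf-MDPs. Section 6 proves the lower bound and the dichotomy, and compares them with earlier work.

## 2 Preliminaries

This section collects the mathematical tools (Section 2.1) and the notions about Conf-MDPs (Section 2.2) used below.

### 2.1 Mathematical Background

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $B^m$ for the Euclidean unit ball, $\mathcal W$ for the $L_1$-Wasserstein distance, and $\mathrm{TV}\in[0,1]$ for the total variation distance. A map is $L$-LC if it is Lipschitz continuous with constant $L$. Product spaces carry the sum metric, and probability measures carry $\mathcal W$.

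**Fat-Shattering Dimension.** A class $\mathcal F$ of functions $\mathcal X\to[0,1]$ *$\delta$-shatters* $x_1,\dots,x_d$ if there is $o\in\mathbb R^d$ such that, for every $\sigma\in\{\pm1\}^d$, some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i)-o_i)\ge\delta$ for all $i$. The largest such $d$ is $\mathrm{fat}_{\mathcal F}(\delta)$. Mendelson and Vershynin (2003, Theorem 1) prove that, for every probability measure $\lambda$ and $t\in(0,1)$, every $t$-separated set $\mathcal G\subseteq\mathcal F$ in $L_2(\lambda)$ satisfies

$$|\mathcal G|\le(2/t)^{C\,\mathrm{fat}_{\mathcal F}(ct)}.\tag{1}$$

**Online Gradient Ascent.** Let $X$ be closed and convex, $x_1\in X$, and $x_{t+1}=\mathrm{Proj}_X(x_t+\tau g_t)$ for arbitrary vectors $g_t$. Then, for every $x\in X$ (Zinkevich, 2003),

$$\sum_{t=1}^T\langle g_t,x-x_t\rangle\le\frac{\|x-x_1\|_2^2}{2\tau}+\frac\tau2\sum_{t=1}^T\|g_t\|_2^2.\tag{2}$$

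### 2.2 Configurable Markov Decision Processes

A Conf-MDP has states $\mathcal S$, actions $\mathcal A$, a reward $r(s,a,s')\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. We write $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$. A *configuration* is a transition kernel $p(\cdot|z)$. Except in Section 5.2, the spaces are finite and $n=\max\{2,|\mathcal Z|\}$.

**Value Functions.** We normalize all returns to $[0,1]$. The return of policy $\pi$ under configuration $p$ is $J_{\pi,p}=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t,s_{t+1})$, and $V_{\pi,p}(s)$ is the same quantity started from $s$. The Bellman optimality operator

$$(T_pQ)(z)=\int p(\mathrm ds'|z)\Big((1-\gamma)r(z,s')+\gamma\max_aQ(s',a)\Big)$$

preserves $[0,1]$-valued functions and is a $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point is $Q_p$. We set

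$$V_p(s)=\max_aQ_p(s,a),\qquad U_p(z,s')=(1-\gamma)r(z,s')+\gamma V_p(s'),\qquad J_p=\max_\pi J_{\pi,p}=\mathbb E_\rho V_p.$$

**$\gamma$-discounted Stationary Distributions.** We let $\mu_{\pi,p}=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t)$, a probability measure on $\mathcal Z$.

## 3 Convex Configurable Markov Decision Processes

This section specifies the model, the three problems, and the quantity that governs their complexity.

**Assumption 3.1 (Convex Conf-MDP).** *The available configurations are $\{p_\theta:\theta\in K\}$, where $K\subset\mathbb R^m$ is compact and convex, $\theta\mapsto p_\theta$ is affine, and $p_\theta$ is a transition kernel for every $\theta\in K$.*

We replace the subscript $p_\theta$ by $\theta$. An *instance over $K$* lists $r,\gamma,\rho$ and the coefficients of the affine map as rational numbers. Its length is $I\ge\max\{n,m\}$.

**Assumption 3.2 (Access to $K$).** *The set $K=K_m$ belongs to a family with a polynomial-time weak separation oracle, and $B^m\subseteq K_m\subseteq\mathrm{poly}(m)\,B^m$.*

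For any well-bounded convex body, an affine change of variables gives these inclusions. The ellipsoid method then minimizes a maximum of affine functions over $K$, up to error $\xi$, in time polynomial in their description, $m$ and $\log(1/\xi)$ (Grötschel et al., 1988, Chapter 4). An affine function $K\to[0,1]$ has gradient norm at most $1/2$. Hence we can shrink and round the solutions so that they lie in $K$ and have $O(\log(m/\xi))$ bits per coordinate.

**Problems.** The parameter $\theta$ stays fixed along the trajectory. Given $\varepsilon\in(0,1)$, we consider:

- **Coop.** Find $(\pi,\theta)$ with $J_{\pi,\theta}\ge J^*-\varepsilon$, where $J^*=\sup_{\theta\in K}J_\theta$.
- **Robust.** Let $v^*=\sup_\pi\min_{\theta\in K}J_{\pi,\theta}$, over randomized history-dependent policies. Estimate $v^*$ within $\varepsilon$, and find $\pi$ with $\min_\theta J_{\pi,\theta}\ge v^*-\varepsilon$.
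- **Stack.** The configurator has a reward $r^{\mathrm c}\in[0,1]$, with return $J^{\mathrm c}$. Let $J^{\mathrm c}_*$ be the supremum of $J^{\mathrm c}_{\pi,\theta}$ over $\theta\in K$ and $\pi$ greedy for $Q_\theta$. Find $(\pi,\theta)$ with $J^{\mathrm c}_{\pi,\theta}\ge J_*^{\mathrm c}-\varepsilon$ and $V_{\pi,\theta}\ge V_\theta-\varepsilon$ in every state.

Worst-case evaluation of a stationary policy is a one-action instance of Robust, with state space $\mathcal Z$.

**Definition 3.3 (Cube Dimension).** *For $\delta\in(0,1/2]$, $D_K(\delta)$ is the largest $d\ge0$ for which there are an affine map $\phi:\mathbb R^m\to\mathbb R^d$ and a point $o$ with*

$$o+[-\delta,\delta]^d\subseteq\phi(K)\subseteq[0,1]^d.$$

The cube dimension is affine invariant, non-increasing in $\delta$, and at most $m$. Our algorithms receive its value at the relevant scale. An upper bound suffices, and then replaces it in the running time.

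We call $\mathcal F=\{f_\theta:\mathcal X\to[0,1]\}_{\theta\in K}$ an *affine class* if each $f_\theta$ is measurable and each map $\theta\mapsto f_\theta(x)$ is affine.

**Lemma 3.4.** *Every affine class satisfies $\mathrm{fat}_{\mathcal F}(\delta)\le D_K(\delta)$.*

*Proof.* Let $x_1,\dots,x_d$ be $\delta$-shattered around $o$, and put $\phi_i(\theta)=f_\theta(x_i)$. For $u\in\mathbb R^d$, choosing $\sigma$ to match the signs of $u$ gives $\max_\theta\langle u,\phi(\theta)\rangle\ge\langle u,o\rangle+\delta\|u\|_1$. The right-hand side is the support function of $o+[-\delta,\delta]^d$. Since $\phi(K)$ is compact and convex, it contains this cube. ∎

The cube dimension is often far smaller than $m$, as the next result shows. Its proof is in Appendix A.

**Lemma 3.5.** *The following bounds hold.*

| $K$ | $D_K(\delta)$ |
|---|---|
| ellipsoid | $\min\{m,\lfloor 1/(4\delta^2)\rfloor\}$ |
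| $\ell_q$ or Schatten-$q$ ball, $1<q<\infty$ | at most $(C_q/\delta)^{\max\{2,q\}}$ |
| polytope with $M$ vertices | at most $\ln M/(2\delta^2)$ |
| nuclear-norm ball of $b\times b$ matrices | at most $\ln(2b)/(2\delta^2)$ |
| spectral-norm ball of $b\times b$ matrices, or product of $b$ Euclidean balls | between $b$ and $b/(4\delta^2)$ |
| cube | $m$ |

## 4 Bound on the Number of Trust Regions

In this section, we cover $K$ by convex regions on which $Q_\theta$ barely changes. We first encode a parameter so that it is reconstructed accurately on average (Section 4.1). We then make the accuracy uniform and propagate it through the Bellman operator (Section 4.2).

### 4.1 Averaged Bound

Fix an affine class and $\beta\in(0,1)$. Let $Y_\beta$ consist of $1$ and the multiples of $\beta/2$ in $[0,1]$. Then $|Y_\beta|\le4/\beta$, and every number in $[0,1]$ is within $\beta/4$ of $Y_\beta$. Put

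$$k(\beta)=\Big\lceil C\big(1+D_K(c\beta)\big)\beta^{-2}\ln(2/\beta)\Big\rceil .$$

A *sketch* is a sequence $w=((x_i,y_i))_{i\le k}\in(\mathcal X\times Y_\beta)^k$, with $k=k(\beta)$. Its *reconstruction* $\theta_w\in K$ minimizes $\max_i|f_\theta(x_i)-y_i|$ up to error $\beta/2$, and is computed by a fixed deterministic procedure.

**Lemma 4.1 (Averaged Bound).** *Let $\theta^*\in K$ and let $\lambda$ be a probability measure on $\mathcal X$. Draw $x_1,\dots,x_k$ independently from $\lambda$, and let $y_i\in Y_\beta$ be closest to $f_{\theta^*}(x_i)$. With probability at least $3/4$, the resulting sketch satisfies*

$$\mathbb E_\lambda|f_{\theta_w}-f_{\theta^*}|\le2\beta.$$

*Proof.* This is a standard uniform convergence argument. Let $g_\theta=|f_\theta-f_{\theta^*}|$, let $\hat\lambda$ be the empirical measure, and set $\Delta=\sup_\theta(\mathbb E_\lambda g_\theta-\mathbb E_{\hat\lambda}g_\theta)$. We have $\Delta\ge0$ because $g_{\theta^*}=0$, and $\Delta$ is measurable by continuity in $\theta$.

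Take $t=\beta/16$. By (1) and Lemma 3.4, $\{f_\theta\}$ has a $t$-cover in $L_2(\hat\lambda)$ of size $M\le(2/t)^{CD_K(ct)}$. So does $\{g_\theta\}$, since $f\mapsto|f-f_{\theta^*}|$ does not increase distances. Symmetrization and the maximal inequality for $M$ Rademacher sums give

$$\mathbb E\Delta\le2\Big(t+\sqrt{2\ln M/k}\Big)\le4t=\beta/4,$$

for suitable constants in $k(\beta)$. By Markov's inequality, $\Delta\le\beta$ with probability at least $3/4$.

The parameter $\theta^*$ fits the labels within $\beta/4$, so $\theta_w$ fits them within $3\beta/4$. Thus $g_{\theta_w}(x_i)\le\beta$ for all $i$, and $\mathbb E_\lambda g_{\theta_w}\le\beta+\Delta$. ∎

### 4.2 Uniform Bound

Averaging a few reconstructions gives accuracy at every point. The minimax-and-sampling step comes from the sample compression scheme of Moran and Yehudayoff (2016); see also Hanneke et al. (2019). Covers of comparable size are known to exist (Alon et al., 1997), but we need to enumerate one.

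**Lemma 4.2 (Uniform Bound).** *Let $\phi:K\to[0,1]^n$ be affine and $\delta\in(0,1)$. Put $\beta=\delta/3$, $k=k(\beta)$ and $b=\lceil\beta^{-2}\ln(2n)\rceil$. One can list at most $(4n/\beta)^{kb}$ points of $\phi(K)$ such that every point of $\phi(K)$ is within $\delta$ of one of them in $\|\cdot\|_\infty$. The time is polynomial in this bound and in the input length.*

*Proof.* Regard $\phi$ as an affine class on $\{1,\dots,n\}$. List the averages $\frac1b\sum_{j\le b}\phi(\theta_{w_j})$ over all $b$-tuples of sketches. They lie in $\phi(K)$ by convexity.

Fix $\theta^*$. Consider the finite zero-sum game in which one player picks a sketch $w$, the other picks a coordinate $i$, and the loss is $|\phi_i(\theta_w)-\phi_i(\theta^*)|$. By Lemma 4.1, every distribution over coordinates admits a response with expected loss at most $2\beta$. By the minimax theorem, some distribution over sketches has expected loss at most $2\beta$ for every coordinate.

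Draw $b$ independent sketches from this distribution. By Hoeffding's inequality, the average loss exceeds $3\beta$ for some coordinate with probability at most $ne^{-2b\beta^2}<1$. For a tuple on which this does not happen, the triangle inequality gives the claim. ∎

The map $\theta\mapsto Q_\theta$ is not affine, but $\theta\mapsto T_\theta Q$ is affine for every fixed $Q$. We therefore enumerate approximate runs of value iteration. For a sequence $\mathbf Q=(Q^0,\dots,Q^h)$ in $[0,1]^{\mathcal Z}$ with $Q^0=0$, define the *residual*

$$e_{\mathbf Q}(\theta)=\max_{0\le j<h}\|T_\theta Q^j-Q^{j+1}\|_\infty .$$

It is a maximum of at most $2nh$ affine functions of $\theta$.

**Theorem 4.3 (Trust Regions).** *Let $\xi\in(0,1)$, $\delta=\xi/(4H)$, $h=\lceil H\ln(2/\xi)\rceil$, and*

$$\Gamma(\xi)=\big(1+D_K(c\xi/H)\big)\,\frac{H^5}{\xi^4}\,\ln^3\!\Big(\frac{2H}{\xi}\Big)\,\ln^2n .$$

*In time $e^{O(\Gamma(\xi))}\mathrm{poly}(I)$, one can compute a list of $e^{O(\Gamma(\xi))}$ sequences $\mathbf Q$ such that:*

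*(i) every $\theta\in K$ satisfies $e_{\mathbf Q}(\theta)\le\delta$ for some listed $\mathbf Q$;*

*(ii) if $\theta\in K$ and $e_{\mathbf Q}(\theta)\le2\delta$, then $\|Q_\theta-Q^h\|_\infty\le\xi$.*

*Proof.* Build a tree of depth $h$ with root $Q^0=0$. The children of a node $Q^j$ are the points given by Lemma 4.2 for the map $\theta\mapsto T_\theta Q^j$ on the whole of $K$. List the root-to-leaf paths. The logarithm of their number is at most $hkb\ln(4n/\beta)=O(\Gamma(\xi))$.

For (i), descend the tree, always choosing a child within $\delta$ of $T_\theta Q^j$. For (ii), contraction gives

$$\|Q^{j+1}-Q_\theta\|_\infty\le2\delta+\gamma\|Q^j-Q_\theta\|_\infty .$$

Hence $\|Q^h-Q_\theta\|_\infty\le2\delta H+\gamma^h\le\xi$. ∎

Thus the convex sets $\{\theta\in K:e_{\mathbf Q}(\theta)\le2\delta\}$ cover $K$, and moving inside one of them changes every optimal value by at most $2\xi$. Their number depends on $K$ only through its cube dimension. Two kernels in the same region may be far apart, since they need to agree only on $h$ Bellman backups.

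## 5 Upper Bounds on the Complexity

We now turn these covers into algorithms, for arbitrary convex sets (Section 5.1), for Lipschitz Conf-MDPs (Section 5.2), and for norm balls (Section 5.3).

### 5.1 General Bound

**Theorem 5.1 (General Bound).** *Under Assumptions 3.1 and 3.2, Coop can be solved deterministically in time $e^{O(\Gamma(\varepsilon/2))}\mathrm{poly}(I)$. For fixed $\gamma$ and $\varepsilon$, each of Coop, Robust and Stack can be solved deterministically in time*

$$\exp\Big(O\big((1+D_K(c\varepsilon/H^2))\ln^2n\big)\Big)\,\mathrm{poly}(I).$$

*Proof.* We treat Coop here, and the other two problems in Appendix A. Apply Theorem 4.3 with $\xi=\varepsilon/2$. For every listed $\mathbf Q$, compute $\theta_{\mathbf Q}\in K$ minimizing $e_{\mathbf Q}$ up to error $\delta$, and solve the MDP $p_{\theta_{\mathbf Q}}$ by linear programming. Return the best pair found.

Let $\theta^*$ be optimal. By (i), some $\mathbf Q$ has $e_{\mathbf Q}(\theta^*)\le\delta$, and so $e_{\mathbf Q}(\theta_{\mathbf Q})\le2\delta$. By (ii), $\|Q_{\theta_{\mathbf Q}}-Q_{\theta^*}\|_\infty\le2\xi$. Therefore $J_{\theta_{\mathbf Q}}\ge J^*-\varepsilon$. ∎

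### 5.2 Bound for Lipschitz Conf-MDPs

When an affine class controls the Wasserstein distance between configurations, a single sketch suffices. This follows from a performance bound in which, as in Metelli (2024), the distance is *averaged* over a discounted distribution. Define the configuration relative advantage

$$A_p^{p'}(z)=\int\big(p'(\mathrm ds'|z)-p(\mathrm ds'|z)\big)U_p(z,s').$$

The next lemma, proved in Appendix A, combines the performance difference identity (Kakade and Langford, 2002; Metelli et al., 2018) with the Hölder continuity argument of Maran et al. (2023).

**Lemma 5.2.** *Let $p,p'$ be configurations, $\pi'$ a stationary policy, and $\mu'=\mu_{\pi',p'}$. Then*

$$J_{\pi',p'}-J_p\le H\,\mathbb E_{\mu'}A_p^{p'}\le H\,\mathbb E_{z\sim\mu'}\mathrm{TV}\big(p'(\cdot|z),p(\cdot|z)\big).\tag{3}$$

*Suppose also that $\mathcal S,\mathcal A$ are compact metric spaces, $r$ is $L_r$-LC and $p$ is $L_p$-LC. For every $\alpha\in(0,1]$ with $\gamma L_p^\alpha<1$,*

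$$J_{\pi',p'}-J_p\le\Lambda\Big(\mathbb E_{z\sim\mu'}\mathcal W\big(p'(\cdot|z),p(\cdot|z)\big)\Big)^\alpha,\qquad\Lambda=\frac{2\big(L_r(1+L_p)\big)^\alpha}{1-\gamma L_p^\alpha}.\tag{4}$$

Such an $\alpha$ always exists. In this subsection only, the following assumption replaces the requirement that $p_\theta$ be affine.

**Assumption 5.3 (Lipschitz Parametrization).** *The spaces $\mathcal S,\mathcal A$ are compact metric spaces, $r$ is $L_r$-LC, and every $p_\theta$ is $L_p$-LC. There are a probability kernel $\kappa(\mathrm dy|z)$ on a space $\mathcal Y$ and an affine class on $\mathcal X=\mathcal Z\times\mathcal Y$ such that, for all $z,\theta,\theta'$,*

$$\mathcal W\big(p_\theta(\cdot|z),p_{\theta'}(\cdot|z)\big)\le L_f\int\kappa(\mathrm dy|z)\,|f_\theta(z,y)-f_{\theta'}(z,y)|.$$

*For each $\beta$, we are given a finite set $\mathcal X_\beta\subseteq\mathcal X$ admitting a measurable map $x\mapsto\bar x\in\mathcal X_\beta$ with $\sup_\theta|f_\theta(x)-f_\theta(\bar x)|\le\beta$.*

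For example, the next state may be a Lipschitz function, possibly deterministic, of $z$ and of $\ell$ local quantities $f_\theta(z,1),\dots,f_\theta(z,\ell)$, such as friction coefficients. If these are uniformly Lipschitz in $z$, then $|\mathcal X_\beta|$ is $\ell$ times a covering number of $\mathcal Z$.

**Theorem 5.4 (Lipschitz Bound).** *Under Assumption 5.3, let $\alpha,\Lambda$ be as in Lemma 5.2 and $\beta=\min\{1/2,(\varepsilon/\Lambda)^{1/\alpha}/(4L_f)\}$. The sketches over $\mathcal X_\beta$ number at most $(4|\mathcal X_\beta|/\beta)^{k(\beta)}$, and one of their reconstructions satisfies $J_{\theta_w}\ge J^*-\varepsilon$.*

*Proof.* Fix a pair $(\pi',\theta')$. Let $\lambda=\mu_{\pi',\theta'}\otimes\kappa$, and let $\bar\lambda$ be its image under $x\mapsto\bar x$. By Lemma 4.1, some sketch over $\mathcal X_\beta$ has $\mathbb E_{\bar\lambda}|f_{\theta_w}-f_{\theta'}|\le2\beta$. Then $\mathbb E_\lambda|f_{\theta_w}-f_{\theta'}|\le4\beta$, and (4) gives

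$$J_{\pi',\theta'}-J_{\theta_w}\le\Lambda(4L_f\beta)^\alpha\le\varepsilon.$$

The list is finite and does not depend on $(\pi',\theta')$, so we may take the supremum over pairs. ∎

For bounded cube dimension and fixed $\beta$, global configuration therefore reduces to solving $\mathrm{poly}(|\mathcal X_\beta|)$ ordinary Lipschitz MDPs, however many parameters there are. The same list works for every $L_r$-LC reward and every initial distribution. Neither Lipschitz policies nor the condition $\gamma L_p(1+L_\pi)<1$ is needed.

### 5.3 Bound for Norm Balls

We return to Assumption 3.1 and suppose that $K=-K$. This covers any norm constraint around a nominal model $p_0$, provided that the whole ball consists of valid kernels.

**Theorem 5.5 (Symmetric Bound).** *Let $K=-K$ satisfy Assumptions 3.1 and 3.2.*

*(i) Coop can be solved deterministically in time $(nH/\varepsilon)^{O(k(\varepsilon/(2H)))}\mathrm{poly}(I)$.*

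*(ii) For fixed $\gamma$, $\varepsilon$ and $|\mathcal A|$, there is $\delta>0$ such that Coop can be solved with probability at least $3/4$ in time $2^{O(D_K(\delta))}\mathrm{poly}(I)$.*

*(iii) The conclusion of (ii) holds for Robust, with no restriction on $|\mathcal A|$.*

*Proof.* Since $p_\theta+p_{-\theta}=2p_0$, we have $0\le p_\theta\le2p_0$. Hence $f_\theta(z,s')=p_\theta(s'|z)/(2p_0(s'|z))$ is an affine class on the pairs $(z,s')$ with $p_0(s'|z)>0$. Moreover,

$$\mathrm{TV}\big(p_\theta(\cdot|z),p_{\theta'}(\cdot|z)\big)=\sum_{s'}p_0(s'|z)\,|f_\theta(z,s')-f_{\theta'}(z,s')|.\tag{5}$$

Let $(\pi^*,\theta^*)$ be an optimal pair, with discounted distribution $\mu^*$.

(i) Take $\beta=\varepsilon/(2H)$ and solve the MDP $p_{\theta_w}$ for each of the at most $(4n^2/\beta)^{k(\beta)}$ sketches. Apply Lemma 4.1 with $\lambda=\mu^*\otimes p_0$. By (3) and (5), some sketch has $J^*-J_{\theta_w}\le2H\beta=\varepsilon$.

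(ii) Let $\mu^0$ be the discounted distribution of the uniform policy under $p_0$, and $h=\lceil H\ln(2H/\varepsilon)\rceil$. A trajectory $(z_0,\dots,z_t)$ with $t<h$ is at most $(2|\mathcal A|)^h$ times more likely under $(\pi^*,\theta^*)$ than under the uniform policy and $p_0$. Hence, for every $g:\mathcal Z\to[0,1]$,

$$\mathbb E_{\mu^*}g\le\gamma^h+(2|\mathcal A|)^h\,\mathbb E_{\mu^0}g.\tag{6}$$

Take $\beta=\varepsilon/(4H(2|\mathcal A|)^h)$. Draw the points of a sketch from the known distribution $\mu^0\otimes p_0$, and enumerate only the labels. There are at most $(4/\beta)^{k(\beta)}=2^{O(1+D_K(c\beta))}$ labelings. By Lemma 4.1, (3), (5) and (6), with probability at least $3/4$ one of them satisfies

$$J^*-J_{\theta_w}\le H\big(\gamma^h+2\beta(2|\mathcal A|)^h\big)\le\varepsilon.$$

(iii) Lemma B.1 reduces Robust to $T=\mathrm{poly}(I)$ one-action instances of Coop. Run (ii) $O(\log T)$ times on each and keep the best answer. All calls then succeed with probability at least $3/4$. ∎

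For ellipsoids, a direct use of the relative advantage gives a smaller exponent. The proof is in Appendix A.

**Proposition 5.6.** *If $K$ is an ellipsoid of any dimension, Coop reduces to solving at most $Tn^T$ ordinary MDPs, where $T=\lceil H^2/(4\varepsilon^2)\rceil$.*

## 6 Lower Bound and Dichotomy

This section shows that a large cube dimension always causes hardness (Section 6.1), derives the classification (Section 6.2), and relates it to the literature (Section 6.3).

### 6.1 Lower Bound

We use the Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017) in the following circuit form. Circuits are needed because the cube inside an arbitrary set may be hard to find.

**Assumption 6.1 (Non-uniform Gap-ETH).** *There are constants $\eta\in(0,1)$ and $c_1,C_1>0$ with the following property. For all large $d$, consider 3-CNF formulas with $d$ variables and at most $C_1d$ clauses. Every circuit that distinguishes the satisfiable ones from those in which every assignment violates at least an $\eta$ fraction of the clauses has size at least $2^{c_1d}$.*

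**Theorem 6.2 (Lower Bound).** *Let $(K_m)$ be any family satisfying Assumption 3.2. Fix rational $\gamma\in(0,1)$ and $\delta\in(0,1/2]$, and put $N=\lceil8\delta^{-2}\ln(2/\eta)\rceil$ and $\varepsilon=\gamma^{3N}\eta/5$. Under Assumption 6.1, every algorithm, even a randomized one, that solves Coop, Robust or Stack over $K_m$ to accuracy $\varepsilon$ needs time*

$$2^{\Omega(D_{K_m}(\delta))}/\mathrm{poly}(m)$$

*on one-action instances of length $\mathrm{poly}(m)$.*

*Proof.* Let $d=D_{K_m}(\delta)$, with witnesses $\phi$ and $o$. Round the affine map $\frac14+\frac12\phi$ to a rational map $\psi$, with coordinatewise error at most $\delta/8$ on $K_m$. Round $\frac14+\frac12o$ to $o'$ with the same error. By Assumption 3.2, $\mathrm{poly}(m,\log(1/\delta))$ bits suffice. Then $\psi(K_m)\subseteq[0,1]^d$, and every $\sigma\in\{\pm1\}^d$ admits $\theta_\sigma\in K_m$ with

$$\sigma_i\big(\psi_i(\theta_\sigma)-o_i'\big)\ge\delta/4\quad\text{for all }i.\tag{7}$$

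Given a formula on $d$ variables, we build a Markov chain that starts at a uniformly random clause. For each distinct variable $i$ of the clause, it tosses $N$ coins of bias $\psi_i(\theta)$. It declares the variable true if the frequency of heads exceeds $o_i'$. After exactly $3N$ steps, idling if necessary, it enters one of two absorbing states, according to whether the clause is satisfied. The reward is $1$ in the satisfied absorbing state and $0$ elsewhere.

The chain needs $O(N^2)$ states per clause, and each transition probability is $0$, $1$, $\psi_i(\theta)$ or $1-\psi_i(\theta)$. So it satisfies Assumption 3.1.

Each $\theta$ defines a random assignment, obtained by declaring every variable independently as above. The return $J_\theta$ equals $\gamma^{3N}$ times the expected fraction of clauses that this assignment satisfies. There are two cases.

- If every assignment violates an $\eta$ fraction of the clauses, then $J^*\le\gamma^{3N}(1-\eta)$.
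- If $\sigma$ satisfies the formula, take $\theta_\sigma$. By (7) and Hoeffding's inequality, a true literal of any given clause is misread with probability at most $e^{-N\delta^2/8}\le\eta/2$. Hence $J^*\ge\gamma^{3N}(1-\eta/2)$.

The gap exceeds $2\varepsilon$, so evaluating a solution of Coop separates the cases. The same holds for Stack with $r^{\mathrm c}=r$. For Robust, use the reward $1-r$, which gives $v^*=1-J^*$.

Finally, take an algorithm with running time $t$. Hard-wire $\psi$ and $o'$, amplify the success probability, and fix the random bits. This gives a distinguishing circuit of size $\mathrm{poly}(t,m)$, and Assumption 6.1 yields the bound. ∎

The reduction takes time $\mathrm{poly}(m,1/\delta)$, so $\delta$ may depend on $m$. For the Euclidean ball, take $\delta=1/(2\lceil\sqrt m\rceil)$ and $H=3N=\Theta(m)$, so that $d=m$ and $\gamma^{3N}\ge1/4$. Accuracy $\eta/20$ then requires time $2^{\Omega(H)}$. An exponential dependence on the horizon is therefore unavoidable even for ellipsoids.

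### 6.2 Dichotomy

A polynomial-time approximation scheme (PTAS) runs in time $\mathrm{poly}(I)$ for every fixed $\varepsilon$. A quasi-polynomial one (QPTAS) runs in time $\exp(\log^{O(1)}I)$ for every fixed $\varepsilon$.

**Theorem 6.3 (Dichotomy).** *Fix a rational $\gamma\in(0,1)$ and a family $(K_m)$ satisfying Assumption 3.2. Under Assumption 6.1:*

*(i) Each of Coop, Robust and Stack over $(K_m)$ has a QPTAS if and only if $D_{K_m}(\delta)\le\log^{O(1)}m$ for every fixed $\delta$.*

*(ii) If $K_m=-K_m$, each of Robust and Coop with a bounded number of actions has a randomized PTAS if and only if $D_{K_m}(\delta)=O(\log m)$ for every fixed $\delta$.*

*The "if" directions do not use Assumption 6.1.*

*Proof.* Since $n,m\le I$, the "if" directions follow from Theorems 5.1 and 5.5. Conversely, fix $\delta$ and run the scheme with the accuracy of Theorem 6.2. If it takes time $t(m)$ on the instances of that theorem, then $D_{K_m}(\delta)=O(\log t(m)+\log m)$. This is polylogarithmic for a QPTAS and logarithmic for a PTAS. ∎

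By Lemma 3.5, non-rectangular robust MDPs have a randomized PTAS over $\ell_q$ and Schatten-$q$ balls for every fixed $1\le q<\infty$. At $q=\infty$ this fails. For small fixed accuracy, and up to polynomial factors, the complexity is $2^{\Theta(m)}$ for the $\ell_\infty$ ball and $2^{\Theta(\sqrt m)}$ for the spectral-norm ball.

The next result, proved in Appendix A, shows that Coop needs the bound on the number of actions in (ii). It also shows that the form $n^{O(D)}$ of Theorem 5.5(i) cannot be improved in general.

**Proposition 6.4.** *Let $K$ be the product of $b$ Euclidean balls of dimension $2^b$, so that $D_K(\delta)=\Theta(b)=\Theta(\log m)$ for fixed $\delta$. Under Assumption 6.1, Coop with accuracy $\gamma\eta/8$ requires time $n^{\Omega(b)}$ on instances with $n,I=2^{\Theta(b)}$.*

### 6.3 Comparison with Existing Bounds

The bounds of Metelli et al. (2018) and Metelli (2024) compare a new pair with the current one, whereas our guarantees are relative to the global optimum. The hardness results of Wiesemann et al. (2013) and Silva et al. (2019) construct particular difficult instances. Theorem 6.2 applies to every convex set and quantifies its hardness.

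Li et al. (2023) study the same affine model. Their globally optimal evaluation method has an iteration bound exponential in $m$, and their efficient method has an error that depends on the degree of non-rectangularity. We replace $m$ by the cube dimension and have no residual error. Their policy optimization concerns stationary policies, while Robust allows history dependence. Goyal and Grand-Clément (2023) and Kumar et al. (2025) exploit special parametrizations, namely factor models and $L_p$ balls in the entries of the kernel. Our classification is worst-case over all affine parametrizations of $K$, so special ones, including rectangular ones, can be easy even when $D_K$ is large.

The closest techniques come from polynomial optimization. The grid method of de Klerk et al. (2006) gives a PTAS on the simplex, where it is faster than Theorem 5.1. Brandão and Harrow (2015) combine covering nets with convex feasibility, also recursively, for separable-state and operator-norm problems, using Rademacher type. Bernasconi et al. (2026) obtain quasi-polynomial covers for fixed-degree polynomials that are bounded on an enclosing $\ell_1$ ball. Theorem 4.3 follows the same enumerate-and-check principle. It applies to all convex sets and to the Bellman optimality operator, and its governing parameter is also necessary for efficient approximation. In a related spirit, Bhattiprolu et al. (2021) link type 2 to constant-factor approximation of quadratic forms.

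## 7 Conclusions

We have shown that the cube dimension of the parameter set decides whether a convex Conf-MDP can be approximately solved in quasi-polynomial time, in the cooperative, robust and Stackelberg settings. For robust problems over norm balls, it also decides polynomial time. Three questions remain open: whether $\ln^2n$ can be replaced by $\ln n$ in Theorem 5.1, what characterizes polynomial schemes outside the cases of Theorem 6.3(ii), and what the optimal dependence of the exponents on $H$ and $\varepsilon$ is.

## A Proofs Omitted in the Main Paper

**Proof of Lemma 3.5.** Let $\phi$ witness $D_K(\delta)=d$, and let $\sigma$ be uniform on $\{\pm1\}^d$. Since $\mathbb E\sigma=0$,

$$\delta d\le\mathbb E\max_{\theta\in K}\sum_i\sigma_i\big(\phi_i(\theta)-\tfrac12\big)=:R.$$

For a polytope, the maximum is attained at a vertex, so $R\le\frac12\sqrt{2d\ln M}$.

If $K$ is the unit ball of a norm with dual $\|\cdot\|_*$, the gradients $u_i$ of $\phi_i$ satisfy $\|u_i\|_*\le1/2$, and $R=\mathbb E\|\sum_i\sigma_iu_i\|_*$. We bound $R$ in each case.

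- For the Euclidean ball, $R\le\sqrt d/2$.
- For $\ell_q$ and Schatten-$q$ balls, the dual has Rademacher type $t=\min\{2,q/(q-1)\}$ (Tomczak-Jaegermann, 1974). This gives $R\le C_qd^{1/t}$.
- For the nuclear-norm ball, $R\le\frac12\sqrt{2d\ln(2b)}$ (Tropp, 2015, Theorem 4.1.1).
- For the spectral-norm ball and the product of balls, $\|u\|_2\le\|u\|_*\le\sqrt b\|u\|_2$, with $\|\cdot\|_2$ the entrywise Euclidean norm. So $R\le\sqrt{bd}/2$.

Solving for $d$, and using $d\le m$, gives the upper bounds. For the lower bounds, use maps $(1+\theta_i)/2$ on suitable coordinates. Take $d\le1/(4\delta^2)$ coordinates for the Euclidean ball, the diagonal entries for the spectral-norm ball, one coordinate per factor for the product, and all coordinates for the cube. ∎

**Proof of Theorem 5.1 (Robust and Stack).** For Robust, combine Lemma B.1 with the algorithm for Coop. The new instances have $n^{O(1)}$ states, so $\ln^2n$ changes by a constant factor.

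For Stack, apply Theorem 4.3 to the agent's reward with $\xi=\varepsilon/(4H)$. For each listed $\mathbf Q$, define

$$\mathcal A_{\mathbf Q}(s)=\Big\{a:Q^h(s,a)\ge\max_{a'}Q^h(s,a')-2\xi\Big\}.$$

Apply Theorem 4.3 again, with the same $\xi$, to the Conf-MDP with reward $r^{\mathrm c}$ and action sets $\mathcal A_{\mathbf Q}(s)$. Its proof is unchanged for state-dependent action sets. For each resulting $\mathbf Q'$, minimize $\max\{e_{\mathbf Q},e_{\mathbf Q'}\}$ over $K$ up to error $\delta$. Discard the minimizer $\theta$ if its value exceeds $2\delta$. Otherwise, pair it with a deterministic optimal policy $\pi$ of the restricted MDP. Return the pair with the largest $J^{\mathrm c}_{\pi,\theta}$.

Every retained pair has $\|Q_\theta-Q^h\|_\infty\le\xi$, so $Q_\theta(s,\pi(s))\ge V_\theta(s)-4\xi$ for all $s$. Thus $\|V_\theta-V_{\pi,\theta}\|_\infty\le4\xi+\gamma\|V_\theta-V_{\pi,\theta}\|_\infty$, which gives $V_{\pi,\theta}\ge V_\theta-\varepsilon$.

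Now let $\theta^*\in K$ and let $\pi^*$ be greedy for $Q_{\theta^*}$. Choose $\mathbf Q$ and then $\mathbf Q'$ with residuals at most $\delta$ at $\theta^*$. The corresponding pair $(\pi,\theta)$ is retained. Since $\|Q_{\theta^*}-Q^h\|_\infty\le\xi$, the policy $\pi^*$ uses only actions in $\mathcal A_{\mathbf Q}$. The optimal returns of the restricted MDP at $\theta$ and $\theta^*$ differ by at most $2\xi$. Hence $J^{\mathrm c}_{\pi,\theta}\ge J^{\mathrm c}_{\pi^*,\theta^*}-\varepsilon$. The total time is $e^{O(\Gamma(\xi))}\mathrm{poly}(I)$. ∎

**Proof of Lemma 5.2.** Let $z=(s,a)\sim\mu'$ and $s'\sim p'(\cdot|z)$. The definition of $\mu'$ gives $\mathbb E\,r(z,s')=J_{\pi',p'}$ and $\mathbb EV_p(s)=(1-\gamma)J_p+\gamma\mathbb EV_p(s')$. Therefore

$$(1-\gamma)(J_{\pi',p'}-J_p)=\mathbb E\big[U_p(z,s')-V_p(s)\big]\le\mathbb E\big[U_p(z,s')-Q_p(z)\big]=\mathbb E_{\mu'}A_p^{p'}.$$

Since $U_p\in[0,1]$, we obtain (3).

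By Lemma B.2, $U_p(z,\cdot)$ is $\alpha$-Hölder with constant $\Lambda/H$. An optimal coupling and Jensen's inequality give $A_p^{p'}(z)\le(\Lambda/H)\,\mathcal W(p'(\cdot|z),p(\cdot|z))^\alpha$. Jensen's inequality under $\mu'$ then gives (4). ∎

**Proof of Proposition 5.6.** After a change of variables, $K=B^m$. The map $\theta'\mapsto\sum_{s'}p_{\theta'}(s'|z)U_\theta(z,s')$ is affine with values in $[0,1]$. Hence $A_\theta^{\theta'}(z)=\langle g_\theta(z),\theta'-\theta\rangle$, where $\|g_\theta(z)\|_2\le1/2$. The vector $g_\theta(z)$ is obtained by solving the MDP $p_\theta$.

For every $(z_1,\dots,z_T)\in\mathcal Z^T$, run

$$\theta_1=0,\qquad\theta_{t+1}=\mathrm{Proj}_K\big(\theta_t+2T^{-1/2}g_{\theta_t}(z_t)\big),$$

and keep the best iterate overall. Let $\theta^*$ be optimal. In one of these runs, each $z_t$ maximizes $A_{\theta_t}^{\theta^*}$. For that run, (3) and (2) give

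$$\sum_{t=1}^T(J^*-J_{\theta_t})\le H\sum_{t=1}^T\langle g_{\theta_t}(z_t),\theta^*-\theta_t\rangle\le\frac{H\sqrt T}2\le\varepsilon T.\qquad∎$$

**Proof of Proposition 6.4.** Take a formula on $d=b^2$ variables, split into $b$ blocks of size $b$. Index the coordinates of the $j$-th ball by the assignments $u$ to block $j$.

The initial state is a uniformly random clause. An action is a pair $(j,u)$ such that $u$ makes some literal of that clause true; we duplicate actions so that every state has $3\cdot2^b$ of them. With probability $(1+\theta_{j,u})/2$, the action leads to an absorbing state with reward $1$. Otherwise, it leads to an absorbing state with reward $0$. The first step has reward $0$.

If the formula is satisfiable, choose in each ball the basis vector given by a satisfying assignment. This yields $J^*=\gamma$.

Suppose instead that every assignment violates an $\eta$ fraction of the clauses. Given $\theta$, decode each block by a largest coordinate. In a clause violated by the decoded assignment, every action refers to another coordinate, whose value is at most $1/\sqrt2$. Hence

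$$J^*\le\gamma\Big(1-\eta\,\frac{1-1/\sqrt2}2\Big)\le\gamma(1-\eta/7).$$

A solution with accuracy $\gamma\eta/8$ separates the two cases. Since $n,I=2^{\Theta(b)}$, Assumption 6.1 forces time $2^{\Omega(b^2)}=n^{\Omega(b)}$. ∎

## B Technical Lemmas

**Lemma B.1.** *For fixed $\gamma$ and $\varepsilon$, Robust reduces in polynomial time to $\mathrm{poly}(I)$ one-action instances of Coop with accuracy $\varepsilon/3$, the same $K$ and $\gamma$, and $n^{O(1)}$ states.*

*Proof.* Let $\xi=\varepsilon/3$ and $h=\lceil H\ln(1/\xi)\rceil$. Keeping only the first $h$ rewards lowers every return by at most $\xi$.

We use the sequence form of Koller et al. (1994). Index a vector $x$ by the $M\le hn^h$ sequences $\mathbf z\in\mathcal Z^t$ with $1\le t\le h$. Let $X$ be the polytope defined by $x\ge0$ and

$$\sum_ax(\mathbf z,(s,a))=x(\mathbf z)$$

for every $s$ and every $\mathbf z$ of length less than $h$, with $x(\emptyset)=1$. A policy gives a point of $X$ by multiplying its action probabilities along $\mathbf z$. Conversely, $x$ gives the policy $\pi(a|\mathbf z,s)=x(\mathbf z,(s,a))/x(\mathbf z)$, taken to be uniform where undefined. The truncated return is $\langle x,u_\theta\rangle$, where

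$$u_\theta(z_1,\dots,z_t)=(1-\gamma)\gamma^{t-1}\rho(s_1)\prod_{i<t}p_\theta(s_{i+1}|z_i)\sum_{s'}p_\theta(s'|z_t)r(z_t,s')\in[0,1].$$

Thus $v=\max_{x\in X}\min_\theta\langle x,u_\theta\rangle$ lies in $[v^*-\xi,v^*]$.

For fixed $x$, minimizing $\langle x,u_\theta\rangle$ is a one-action instance of Coop. Its states are the sequences of length $1,\dots,h+1$, and its initial distribution is $\rho(s)\pi(a|s)$. A sequence $\mathbf z$ of length $t\le h$ moves to $(\mathbf z,(s',a'))$ with probability $p_\theta(s'|z_t)\pi(a'|\mathbf z,s')$ and reward $1-r(z_t,s')$. Sequences of length $h+1$ are absorbing, with reward $1$. The kernel is affine in $\theta$, and the return is $1-\langle x,u_\theta\rangle$.

Run online gradient ascent on $X$ for $T=\lceil M/\xi\rceil^2$ rounds, with $\tau=T^{-1/2}$ and $g_t=u_{\theta_t}$. Here $\theta_t$ minimizes $\langle x_t,u_\theta\rangle$ up to error $\xi$, and each projection is a convex quadratic program. Let $\bar x=\frac1T\sum_tx_t$ and $\hat v=\frac1T\sum_t\langle x_t,u_{\theta_t}\rangle$. The bound in (2) is at most $M\sqrt T\le\xi T$, so

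$$v-\xi\le\hat v\le\min_\theta\langle\bar x,u_\theta\rangle+\xi\le v+\xi.$$

Hence $|\hat v-v^*|\le2\xi$, and the policy given by $\bar x$ has worst-case return at least $v^*-3\xi$. ∎

**Lemma B.2.** *Under the hypotheses of (4), $U_p(z,\cdot)$ is $\alpha$-Hölder with constant $\Lambda/H$ for every $z$.*

*Proof.* Let $G=\Lambda/(2H)$. Suppose that $Q:\mathcal Z\to[0,1]$ is $\alpha$-Hölder with constant $G$. Then so is $\max_aQ(\cdot,a)$. Since $r\in[0,1]$ is $L_r$-LC, it is $\alpha$-Hölder with constant $L_r^\alpha$.

Let $z,\bar z$ be at distance $t$. Couple their next states so that the expected distance is at most $L_pt$. By Jensen's inequality,

$$|T_pQ(z)-T_pQ(\bar z)|\le(1-\gamma)\big(L_r(1+L_p)t\big)^\alpha+\gamma G(L_pt)^\alpha=Gt^\alpha.$$

Iterating from $Q=0$ and passing to the limit, $Q_p$ and $V_p$ are $\alpha$-Hölder with constant $G$. Therefore $U_p(z,\cdot)$ has Hölder constant at most $(1-\gamma)L_r^\alpha+\gamma G\le2G=\Lambda/H$. ∎
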